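\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}
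\DeclareMathOperator{\MI}{I}

\title{The Exact Scale of the $\gamma$-VC Dimension in Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Da Cunha, Larsen and Zou showed that a $\gamma$-weak learner with base class $\cH$ can be boosted to error $\eps$ using $O((\VC_{\kappa\gamma}(\cH)+\log(1/\delta))/\eps)$ samples, where $\kappa=10^{-33}$. Their lower bound has $\kappa=1$. We determine the worst-case sample complexity of black-box boosting in terms of $\VC_\beta(\cH)$ at every scale $\beta\le\gamma$. Their upper bound holds with $\VC_\beta(\cH)$ for all $\beta\le\gamma/(2+\gamma)$. At every larger scale, up to and including $\beta=\gamma$, the dimension must be multiplied by $\Theta(1/\sqrt\gamma)$, and this factor suffices. The main new tool is a tight comparison of the $\gamma$-VC dimension at nearby scales. For symmetric classes we show that the factor needed at scale $\gamma$ lies between $\log(1/\gamma)$ and $\log^{2+o(1)}(1/\gamma)$.
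\end{abstract}

\section{Introduction}

A boosting algorithm builds an accurate classifier from repeated calls to a \emph{$\gamma$-weak learner}. This is a possibly randomized map that takes a distribution on the training examples and returns a hypothesis $h$ from a base class $\cH\subseteq\{\pm1\}^\cX$ with $\E[yh(x)]\ge\gamma$. The booster does not need a description of $\cH$, but the number of examples it needs depends on $\cH$. Larsen and Ritzert~\cite{LR} proved that
\begin{equation}\label{eq:LR}
O\left(\frac{\VC(\cH)/\gamma^2+\log(1/\delta)}{\eps}\right)
\end{equation}
examples suffice for error $\eps$ with probability $1-\delta$. For many base classes this is pessimistic, and a finer parameter of Alon, Gonen, Hazan and Moran~\cite{AGHM} gives better bounds.

\begin{definition}[$\gamma$-VC dimension]
A finite sample is \emph{$\gamma$-realizable} by $\cH$ if every distribution on it admits an $h\in\cH$ with $\E[yh(x)]\ge\gamma$. A distribution on $\cX\times\{\pm1\}$ is $\gamma$-realizable if its finite samples are, almost surely. A finite subset of $\cX$ is \emph{$\gamma$-interpolated} if all its labelings are $\gamma$-realizable. The largest size of such a set is the \emph{$\gamma$-VC dimension} $d_\gamma=\VC_\gamma(\cH)$.
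\end{definition}

We assume that $|\cH|\ge2$ and $\VC(\cH)<\infty$, together with the usual measurability conditions. Thus $1\le\VC(\cH)\le d_\beta\le d_\alpha$ for $0<\alpha\le\beta\le1$. The class is \emph{symmetric} if $\cH=-\cH$.

Da Cunha, Larsen and Zou~\cite{CLZ} showed that $\Omega((d_\gamma+\log(1/\delta))/\eps)$ examples are necessary. Their main theorem states that AdaBoost combined with bagging needs only
\begin{equation}\label{eq:CLZ}
O\left(\frac{d_{\kappa\gamma}+\log(1/\delta)}{\eps}\right)
\end{equation}
examples, and their proof gives $\kappa=10^{-33}$. An algorithm that knows $\cH$ can achieve $\kappa=1$ through the one-inclusion graph~\cite{AHHM,ACSZ}. This raises two questions. How large can $\kappa$ be for a booster, and what can a booster guarantee in terms of $d_\gamma$ itself? For the second question, the best earlier bound we know is~\eqref{eq:LR}, which loses a factor $1/\gamma^2$. We answer both questions.

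\paragraph{Boosting at the Optimal Scale.}
The \emph{margin} of $f\in\conv(\cH)$ on $(x,y)$ is $yf(x)$. Algorithm~\ref{alg} is the algorithm of~\cite{Larsen,CLZ} with the target margin $\theta$ made explicit. Write $\Lambda_\gamma=\log(8/\gamma)$.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$ and $\gamma/4\le\theta\le\gamma$. Let $\cW$ be a $\gamma$-weak learner with base class $\cH$, and let $\cD$ be $\gamma$-realizable by $\cH$. Given $n$ i.i.d.\ examples from $\cD$ and $\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm~\ref{alg} returns a classifier of error
\[
O\left(\frac{D+\log(1/\delta)}{n}\right),
\qquad\text{where}\quad
D=\min\left\{d_{\theta/(2+\theta)},\ \frac{d_\gamma}{\sqrt\gamma}\right\}.
\]
If $\cH$ is symmetric, the same holds with $D=d_\gamma\Lambda_\gamma^2\log^2\Lambda_\gamma$. The implied constants are universal.
\end{theorem}

\begin{algorithm}[t]
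\DontPrintSemicolon
\KwIn{Sample $S$ of size $n$, weak learner $\cW$, margin $\theta$, failure probability $\delta$.}
\For{$t=1,\dots,T=\lceil18\log(2n/\delta)\rceil$}{
  Form $S_t$ by $n$ uniform draws with replacement from $S$.\;
  Boost $\cW$ on $S_t$ to obtain $f_t\in\conv(\cH)$ with margin at least $\theta$ on $S_t$.\;
}
\Return{the majority vote of $\sign(f_1),\dots,\sign(f_T)$}
\caption{Bagged boosting with target margin $\theta$}\label{alg}
\end{algorithm}

Classical AdaBoost reaches $\theta=\gamma/4$ in $O(\gamma^{-2}\log n)$ rounds~\cite{SF}. With a fixed step size $\nu$, each round multiplies the exponential loss by at most $e^{-\nu\gamma+\nu^2/2}$, so $\theta=\gamma-\nu$ is reached in $\lceil2\nu^{-2}\log(2n)\rceil$ rounds. The endpoint $\theta=\gamma$ is reached by column generation~\cite{DBS}: while the sample is not $\gamma$-realizable by the hypotheses found so far, query a distribution that witnesses this. Every answer labels the sample in a new way, so the process terminates. We make no claim of efficiency at this endpoint.

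In particular,~\eqref{eq:CLZ} holds for every fixed $\kappa<1/2$, with $O_\kappa(\gamma^{-2}\log n)$ calls per subsample. Indeed, take $\theta=(1/2+\kappa)\gamma$, and use the first term of the minimum if $\gamma\le1-2\kappa$ and the second term otherwise.

\paragraph{Lower Bounds for Black-Box Boosting.}
A \emph{black-box booster} is a randomized algorithm that receives a sample and may call the weak learner any finite number of times, on distributions over that labeled sample. It sees each returned hypothesis on the whole domain and may output any classifier. It may know the domain and all numerical parameters, but it is not given $\cH$. (Algorithms that can test the realizability of relabeled samples, as in~\cite{DG}, use a stronger oracle.) We say that a booster \emph{succeeds} on a family of base classes if it has error at most $\eps$ with probability at least $1-\delta$, for every class in the family, every $\gamma$-realizable distribution and every $\gamma$-weak learner.

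\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1]$, $\gamma/(2+\gamma)<\beta\le\gamma$ and $\eps,\delta\in(0,1/100]$. For every $d\ge d_0(\beta,\gamma)$, a black-box booster that succeeds on all classes with $d_\beta\le d$ needs
\[
\Omega\left(\frac{d/\sqrt\gamma+\log(1/\delta)}{\eps}\right)
\]
examples. The implied constant is universal.
\end{theorem}

For large $d$ and small $\eps,\delta$, the optimal sample complexity of black-box boosting over the classes with $d_\beta\le d$ is therefore
\[
\boxed{\quad
\begin{aligned}
&\Theta\bigl((d+\log(1/\delta))/\eps\bigr)
 &&\text{if } 0<\beta\le\gamma/(2+\gamma),\\
&\Theta\bigl((d/\sqrt\gamma+\log(1/\delta))/\eps\bigr)
 &&\text{if } \gamma/(2+\gamma)<\beta\le\gamma.
\end{aligned}\quad}
\]
The lower bound in the first line comes from the class of all functions on $d$ points. So~\eqref{eq:CLZ} is achievable with a constant $\kappa$ if and only if $\kappa<1/2$. At scale $\gamma$, not knowing the base class costs a factor $\Theta(1/\sqrt\gamma)$ in the worst case. Symmetry reduces this cost but does not remove it.

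\begin{theorem}\label{thm:symlower}
Let $\eta\in(0,1]$, $0<\gamma\le\gamma_0(\eta)$, $\beta=(1+\eta)\gamma/2$ and $\eps,\delta\in(0,1/100]$. For every $d\ge d_0(\eta,\gamma)$, a black-box booster that succeeds on all symmetric classes with $d_\beta\le d$ needs $\Omega\bigl((\eta^2d\log(1/\gamma)+\log(1/\delta))/\eps\bigr)$ examples.
\end{theorem}

For symmetric classes our upper and lower bounds differ by roughly one logarithm. We leave this gap open.

\paragraph{The $\gamma$-VC Dimension at Different Scales.}
The bounds in terms of $d_\gamma$ in Theorem~\ref{thm:main} rest on the following comparison.

\begin{theorem}\label{thm:compare}
For every base class and all $0<\alpha\le\beta\le1$,
\[
d_\alpha=O\left((\beta/\alpha)^4\,\frac{d_\beta}{\sqrt\beta}\right).
\]
If the class is symmetric, then also $d_\alpha=O\bigl((\beta/\alpha)^4\,d_\beta\Lambda_\beta^2\log^2\Lambda_\beta\bigr)$.
\end{theorem}

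The inequality $d_\alpha=O(\VC(\cH)/\alpha^2)$ of~\cite{CLZ} gives $d_{\beta/2}=O(d_\beta/\beta^2)$. Theorem~\ref{thm:compare} lowers the exponent from $2$ to $1/2$, which is optimal. Indeed, Theorems~\ref{thm:main} and~\ref{thm:lower} together force the existence of classes with $d_{\gamma/(2+\gamma)}=\Omega(d_\beta/\sqrt\gamma)$, however close $\beta>\gamma/(2+\gamma)$ is to $\gamma/(2+\gamma)$. The same classes show that improving $\kappa$ can improve~\eqref{eq:CLZ} by a polynomial factor in $1/\gamma$.

\subsection{Overview of Techniques}

Suppose that $n$ points are $\alpha$-interpolated. For a random labeling $\sigma$, the vector $\alpha\sigma$ is the mean of a distribution on hypotheses. An average of $s$ draws from this distribution has coordinates of size about $1/\sqrt s$. We round it to accuracy $O(\beta)$ in a way that has low entropy when $d_\beta$ is small. For $s\approx1/\beta$ the rounding loses no information, because the hypotheses are binary. For $s\approx1/\beta^2$ the rounded vector is itself of size $O(\beta)$. We connect these two cases by repeated doubling of $s$. This expresses the correlation $\alpha n$ as a sum of correlations of $\sigma$ with small vectors of low entropy. The first term dominates: its coordinates spread over about $1/\sqrt\beta$ rounding levels, which explains the factor in Theorem~\ref{thm:compare}. For symmetric classes, a random translation hides most of the information in the rounded vector.

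Sampling from a convex combination is Maurey's method~\cite{Pisier}, and summing midpoint defects is classical for approximately convex functions~\cite{HU}. A related Euclidean problem is the geometric lemma of Milman and Szarek~\cite{MS}. Our rounding builds covers from disambiguations of partial classes, following Long~\cite{Long} and Aiyer et al.~\cite{AMMSW}.

For the lower bounds, we let the base class depend on the target, while each answer of the weak learner depends only on the labels in the query. The booster then learns nothing about unseen points. The work lies in keeping $d_\beta$ small. For general classes this reduces to a one-sided analogue of Peres's bound on the noise sensitivity of weighted majorities~\cite{Peres}. For symmetric classes we use lines in affine planes to create $\log(1/\gamma)$ groups of points. Any one weighted vote can choose the labels of only $O(1)$ groups' worth of points freely at margin $\beta$.

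The scale $\theta/(2+\theta)$ comes from comparing margins at least $\theta$ with margins at most $0$, as in H{\o}gsgaard~\cite{Hog}, and then mixing in one hypothesis to center the gap. For symmetric classes, a scale near $\gamma/2$ is also what the covering bounds of~\cite{AMMSW,AHMW} lead to. These bounds assume that the dimension at that scale is known, whereas Theorem~\ref{thm:compare} controls it from a coarser scale.

Section~\ref{sec:background} collects standard tools. Sections~\ref{sec:general} and~\ref{sec:symmetric} treat general and symmetric classes. The analysis of Algorithm~\ref{alg}, which is closest to earlier work, is in Section~\ref{sec:learning}.

\section{Background on Partial Classes and Entropy}\label{sec:background}

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive universal constants that may change from line to line. We write $\Ent$ for Shannon entropy and $\MI$ for mutual information.

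By the minimax theorem, a sample is $\gamma$-realizable exactly when some $f\in\conv(\cH)$ has margin at least $\gamma$ on it. We use the Sauer--Shelah lemma, and the VC inequality in the following form~\cite[Section 8.3]{Ver}: for a family of sets of VC dimension $r$, the expected maximal difference between probabilities and frequencies in $N$ i.i.d.\ draws is $O(\sqrt{r/N})$.

A \emph{partial class} on $m$ points is a subset of $\{+,-,\star\}^m$. It shatters a set if it realizes every $\pm$ pattern on that set, and its VC dimension is defined accordingly. A \emph{disambiguation} is a set $\cT\subseteq\{+,-\}^m$ such that every member of the class agrees with some element of $\cT$ on its non-$\star$ entries. The next lemma is the argument of Alon, Hanneke, Holzman and Moran~\cite{AHHM}, keeping track of the ratio $m/D$.

\begin{lemma}\label{lem:dis}
Let $D\ge1$. A partial class on $m$ points of VC dimension at most $D$ has a disambiguation with $\log|\cT|\le C\sqrt{Dm}$. If $m\ge D$, one can take $\log|\cT|\le CD\log^2(em/D)$.
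\end{lemma}
\begin{proof}
For $m\le D$ take all $2^m$ vectors. For $m>D$ the second bound implies the first, so we prove the second.

For a subclass $\cQ$, let $s(\cQ)$ be the number of sets it shatters, and let $\cQ_{i,b}$ consist of its members with value $b$ at $i$. We have $s(\cQ)\ge s(\cQ_{i,+})+s(\cQ_{i,-})$. Indeed, neither subclass shatters a set containing $i$, and if both shatter $A$ then $\cQ$ shatters $A\cup\{i\}$.

To complete a member $p$, start with $\cQ$ equal to the whole class and scan $i=1,\dots,m$. Let $b$ maximize $s(\cQ_{i,b})$, with ties going to $+$. If $p_i\ne-b$, write $b$. Otherwise make a \emph{correction}: write $-b$ and replace $\cQ$ by $\cQ_{i,-b}$. Each correction at least halves $s(\cQ)$, and $s(\cQ)\ge1$ because $p\in\cQ$. So there are at most $u=D\log_2(em/D)$ corrections. Their positions determine the output. Hence $\log|\cT|\le u\log(em/u)$ if $u\le m$, and $\log|\cT|\le m\le u$ otherwise.
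\end{proof}

We also need a standard information inequality; see for instance~\cite{XR}.

\begin{lemma}\label{lem:info}
Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $V$ be a random vector in $\R^n$ with finitely many values. Then $|\E\ip\sigma V|\le\sqrt{2\MI(\sigma;V)\,\E\|V\|_2^2}$.
\end{lemma}
\begin{proof}
For fixed $v\in\R^n$ and $t\in\R$ we have $\E\exp(t\ip\sigma v-t^2\|v\|_2^2/2)\le1$. Apply the variational formula for relative entropy to the joint law of $(\sigma,V)$ and the product of its marginals. It gives $t\,\E\ip\sigma V-t^2\E\|V\|_2^2/2\le\MI(\sigma;V)$. Now optimize over $t$.
\end{proof}

\section{General Base Classes}\label{sec:general}

\subsection{Upper Bound}\label{sec:genupper}

\begin{restated}[Theorem~\ref{thm:compare} restated, general classes]
If $0<\alpha\le\beta\le1$, then $d_\alpha\le C(\beta/\alpha)^4d_\beta/\sqrt\beta$.
\end{restated}

Fix an $\alpha$-interpolated set and identify it with $[n]$. Let $K\subseteq[-1,1]^n$ be the convex hull of the restrictions of $\cH$ to this set. Put $D=d_\beta$ and $\Lambda=\Lambda_\beta$. Interpolation says that $\max_{x\in K}\ip wx\ge\alpha\|w\|_1$ for every $w$. By separation, $K\supseteq[-\alpha,\alpha]^n$.

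For each $\sigma\in\{\pm1\}^n$, fix a distribution $\mu_\sigma$ on the restricted hypotheses with mean $\alpha\sigma$. Draw $\sigma$ uniformly, and let $X^{(s)}$ be the average of $s$ independent draws from $\mu_\sigma$. Then
\begin{equation}\label{eq:avg}
\E\ip\sigma{X^{(s)}}=\alpha n,
\qquad
\E\|X^{(s)}\|_2^2\le(\beta^2+1/s)n.
\end{equation}

The parameter $d_\beta$ concerns only shattering around zero. We first extend it to other thresholds.

\begin{lemma}\label{lem:level}
Fix $z\in[-1,1]$. Give each $x\in K$ the partial labeling that is $+$ where $x_i\ge z+2\beta$, is $-$ where $x_i\le z-2\beta$, and is $\star$ elsewhere. The resulting partial class has VC dimension at most $2D$.
\end{lemma}
\begin{proof}
Let $A$ be shattered. Since $0\in K$, some hypothesis has a nonnegative sum over $A$ and some hypothesis has a nonpositive sum. So there is an $h\in\cH$ with $|z|h_i=-z$ on a set $A'$ containing at least half of $A$. For $x\in K$, the vector $(x+|z|h)/(1+|z|)$ lies in $K$ and equals $(x_i-z)/(1+|z|)$ at $i\in A'$. These vectors realize every labeling of $A'$ with margin $\beta$. Hence $|A'|\le D$.
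\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
There is a map $q\colon K\to\R^n$ with finite range such that $\|q(x)-x\|_\infty<3\beta$ for all $x\in K$, and every random $X\in K$ with $\E\|X\|_2^2\le\tau^2n$ satisfies
\[
\Ent(q(X))\le C\sqrt{Dn}\,\bigl(\sqrt{\tau/\beta}+\Lambda\bigr).
\]
\end{lemma}
\begin{proof}
Let $R\ge0$ be the least integer with $2^{-R}\le\beta$. Bisect $[-1,1]$ repeatedly to get a binary tree of closed intervals of depth $R$, and let $z_J$ be the midpoint of $J$. For every internal node $J$ and every $B\subseteq[n]$, restrict the class of Lemma~\ref{lem:level} with $z=z_J$ to $B$. By Lemma~\ref{lem:dis} we may fix a disambiguation $\cT_{J,B}$ of this restriction with $\log|\cT_{J,B}|\le C\sqrt{D|B|}$.

Given $x$, place all coordinates at the root. When a set $B_J$ of coordinates reaches an internal node $J$, take the first element of $\cT_{J,B_J}$ that agrees with the partial labeling of $x$. Send its $+$ coordinates to the right half of $J$ and its $-$ coordinates to the left half. A coordinate sent right has $x_i>z_J-2\beta$, and one sent left has $x_i<z_J+2\beta$. By induction, $\operatorname{dist}(x_i,J)<2\beta$ whenever $i\in B_J$. Let $q(x)_i$ be the midpoint of the leaf that $i$ reaches. Then $|q(x)_i-x_i|<3\beta$.

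Now run the procedure on $X$, and put $p_J=\E|B_J|/n$. The choices above $J$ determine $B_J$. The chain rule and Jensen's inequality give
\[
\Ent(q(X))\le C\sqrt{Dn}\sum_{J\text{ internal}}\sqrt{p_J}.
\]
Consider the internal nodes at one depth. Their common length $\ell$ exceeds $2\beta$, and their $p_J$ sum to one. Put $\rho=\tau+\ell$. For $i\in B_J$ we have $|z_J|\le|X_i|+2\ell$, so $\sum_Jp_Jz_J^2\le8\rho^2$. The midpoints are $\ell$ apart, so Cauchy--Schwarz gives
\[
\Bigl(\sum_J\sqrt{p_J}\Bigr)^2
\le\sum_Jp_J\Bigl(1+\frac{z_J^2}{\rho^2}\Bigr)\cdot\sum_J\frac1{1+z_J^2/\rho^2}
\le\frac{C\rho}{\ell}=C\Bigl(1+\frac\tau\ell\Bigr).
\]
Take square roots and sum over the $R=O(\Lambda)$ depths, along which $\ell$ decreases geometrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare} for general classes]
If $\beta>1/8$, the claim follows from $d_\alpha\le C\VC(\cH)/\alpha^2$, proved in~\cite{CLZ}, and $\VC(\cH)\le D$. So assume $\beta\le1/8$.

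Let $s_0=\lfloor1/(3\beta)\rfloor\ge1/(6\beta)$ and $s_j=2^js_0$. Let $m$ be least with $s_m\ge\beta^{-2}$, so that $m=O(\Lambda)$, and write $X_j=X^{(s_j)}$. For $j\le m$, equation~\eqref{eq:avg} gives $\E\|X_j\|_2^2\le3n/s_j$. By Lemma~\ref{lem:round},
\[
\Ent(q(X_j))\le k_j:=C\sqrt{Dn}\,\bigl(2^{-j/4}\beta^{-1/4}+\Lambda\bigr).
\]
For $j<m$, let $X_j'$ be an independent copy of $X_j$ given $\sigma$, and set
\[
\Delta_j=\frac{q(X_j)+q(X_j')}2-q\Bigl(\frac{X_j+X_j'}2\Bigr).
\]
Given $\sigma$, the midpoint $(X_j+X_j')/2$ has the law of $X_{j+1}$. Therefore
\begin{equation}\label{eq:telescope}
\alpha n=\E\ip\sigma{X_0-q(X_0)}+\sum_{j<m}\E\ip\sigma{\Delta_j}+\E\ip\sigma{q(X_m)}.
\end{equation}

Every vector paired with $\sigma$ in~\eqref{eq:telescope} has expected squared norm at most $C\beta^2n$. For $X_0-q(X_0)$ and $\Delta_j$ this follows from the accuracy of $q$. For $q(X_m)$ we also use $s_m\ge\beta^{-2}$.

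As for entropies, $\Ent(\Delta_j)\le3k_j$ by subadditivity. The coordinates of $X_0$ lie on a grid of spacing $2/s_0\ge6\beta$, so $q(X_0)$ determines $X_0$. Hence $\Ent(X_0-q(X_0))\le k_0$. Mutual information is at most entropy, so Lemma~\ref{lem:info} yields
\[
\alpha n\le C\beta\sqrt n\sum_{j\le m}\sqrt{k_j}
\le C\beta\,n^{3/4}D^{1/4}\bigl(\beta^{-1/8}+\Lambda^{3/2}\bigr)
\le C\beta^{7/8}n^{3/4}D^{1/4}.
\]
Thus $n\le C\beta^{7/2}\alpha^{-4}D$, as claimed.
\end{proof}

\subsection{Lower Bound}

\begin{restated}[Theorem~\ref{thm:lower} restated]
Let $\gamma/(2+\gamma)<\beta\le\gamma\le1$, $\eps,\delta\le1/100$ and $d\ge d_0(\beta,\gamma)$. Black-box boosting over the classes with $d_\beta\le d$ needs $\Omega((d/\sqrt\gamma+\log(1/\delta))/\eps)$ examples.
\end{restated}

We begin with two lemmas that are used again for symmetric classes.

\begin{lemma}\label{lem:hide}
Let $2\le|\cX|<\infty$. Suppose that for every $y\in\{\pm1\}^\cX$ and $A\subseteq\cX$ there is a class $\cH_{y,A}\subseteq\{\pm1\}^\cX$ such that
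\begin{enumerate}
\item $\cH_{y,A}\subseteq\cH_{y,\cX}$, and $\cH_{y,A}$ depends only on $A$ and $y|_A$;
\item the sample $((i,y_i))_{i\in A}$ is $\gamma$-realizable by $\cH_{y,A}$.
\end{enumerate}
For $\eps,\delta\le1/100$, a black-box booster that succeeds on all the classes $\cH_{y,\cX}$ needs $\Omega((|\cX|+\log(1/\delta))/\eps)$ examples.
\end{lemma}
\begin{proof}
On a query supported on $((i,y_i))_{i\in A}$, let the weak learner return a hypothesis of maximal correlation in $\cH_{y,A}$, breaking ties by a fixed order on $\{\pm1\}^\cX$. For every target $y$ this is a $\gamma$-weak learner with base class $\cH_{y,\cX}$, and every distribution labeled by $y$ is $\gamma$-realizable by that class. The answer is a function of the query alone. So the booster, with this weak learner built in, is a PAC learner for all of $\{\pm1\}^\cX$. Every such learner needs the stated number of examples~\cite{BEHW,EHKV}.
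\end{proof}

\begin{lemma}\label{lem:count}
Let $y\in\{\pm1\}^\cX$, $r\ge1$ and $\Omega\subseteq\R^r$, and let $L_i,R_i$ be linear forms on $\R^r$ for $i\in\cX$. Suppose that each $f\in\conv(\cH)$ has an $\omega\in\Omega$ with
\[
L_i(\omega)\le y_if(i)\le R_i(\omega)\qquad\text{for all }i\in\cX.
\]
Call $i$ \emph{free} at $\omega$ if $L_i(\omega)\le-\beta$ and $R_i(\omega)\ge\beta$. If at most $F$ points are free at each $\omega\in\Omega$, then $d_\beta\le C(r+F)$.
\end{lemma}
\begin{proof}
Take a $\beta$-interpolated set of size $n>r$. By the Sauer--Shelah lemma for halfspaces, the $2n$ inequalities $L_i(\omega)\le-\beta$ and $R_i(\omega)\ge\beta$ have at most $(2en/(r+1))^{r+1}$ truth patterns. If $|f(i)|\ge\beta$ and $i$ is not free, exactly one of its two inequalities holds, and this determines the sign of $f(i)$. Each pattern thus accounts for at most $2^F$ labelings. So $2^n\le2^F(2en/(r+1))^{r+1}$, which gives $n\le C(r+F)$.
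\end{proof}

To bound the number of free points we use Esseen's form of the Kolmogorov--Rogozin inequality~\cite{Esseen}. Let $Y_1,\dots,Y_s$ be independent real random variables with independent copies $Y_k'$, and let $t>0$. Then $\sum_kY_k$ lies in any given closed interval of length $t$ with probability at most
\begin{equation}\label{eq:esseen}
Ct\Bigl(\sum_k\E\min\{|Y_k-Y_k'|,t\}^2\Bigr)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $0<a\le1/8$ and $\beta\ge a/(1+a)$. Let the pairs $(\ell_k,r_k)$, $k\in[s]$, be independent and equal to $(1,1)$, $(-1,1)$, $(-1,-1)$ with probabilities $1/2$, $a$, $1/2-a$. For every probability vector $\lambda$,
\[
\Prb\bigl[\ip\lambda\ell\le-\beta\ \text{ and }\ \ip\lambda r\ge\beta\bigr]\le C\sqrt a.
\]
\end{lemma}
\begin{proof}
Let $m=\lceil1/a\rceil$. Sort $\lambda_1\ge\lambda_2\ge\cdots$, padding with zeros so that $s\ge m$. Define
\[
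\tau=\lambda_m,\qquad
\rho^2=\sum_k\min\{\lambda_k,\tau\}^2,\qquad
T=\sum_{k>m}\lambda_k,\qquad
t=\max\{aT-\beta,0\}.
\]
Since $\rho^2\ge m\tau^2$, we have $\tau\le\sqrt a\,\rho$.

\textbf{Case 1: $t>\sqrt a\,\rho$.}
Here $T=(t+\beta)/a$. If $\ip\lambda\ell\le-\beta$, then
\[
-\sum_{k>m}\lambda_k\ell_k\ge\beta-(1-T)=\frac ta+\frac{\beta(1+a)}a-1\ge\frac ta.
\]
The $\ell_k$ are independent uniform signs. By Chebyshev's inequality, this event has probability at most $\rho^2a^2/t^2\le a$.

\textbf{Case 2: $t\le\sqrt a\,\rho$.}
Put $Z_k=(r_k-\ell_k)/2$ and $Y=\ip\lambda{r+\ell}/2$. The $Z_k$ are independent Bernoulli variables of mean $a$, and the event in question is $|Y|\le\ip\lambda Z-\beta$. Let $G=|\sum_{k>m}\lambda_k(Z_k-a)|$. Then $\E G\le\sqrt a\,\rho$ and
\[
\ip\lambda Z-\beta\le\sum_{k\le m}\lambda_kZ_k+G+t.
\]
Let $Q_Z(u)$ be the supremum, over closed intervals of length $2u$, of the probability given $Z$ that $Y$ lies in the interval. This function is nondecreasing and subadditive. So the conditional probability of our event is at most
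\begin{equation}\label{eq:headtail}
\sum_{k\le m:\ \lambda_k>0}Z_kQ_Z(\lambda_k)+\one\{\tau>0\}\,Q_Z(G+t+\tau).
\end{equation}
When $\tau=0$ we have used that $G=t=0$ and that the event requires $\ip\lambda Z>0$.

Given $Z$, the variable $Y$ is a sum of independent terms $\pm\lambda_k$ over the $k$ with $Z_k=0$. Each sign is positive with probability $1/(2-2a)\in[1/2,4/7]$. By~\eqref{eq:esseen}, for $u>0$,
\begin{equation}\label{eq:QZ}
Q_Z(u)\le Cu\Bigl(\sum_{k:\,Z_k=0}\min\{\lambda_k,u\}^2\Bigr)^{-1/2}.
\end{equation}

Let $N_k=|\{j<k:Z_j=0\}|$. By~\eqref{eq:QZ} and $Q_Z\le1$, we have $Q_Z(\lambda_k)\le C(1+N_k)^{-1/2}$ when $\lambda_k>0$. The binomial variable $N_k$ is independent of $Z_k$, and $\E(1+N_k)^{-1}\le1/(k(1-a))$. So the sum in~\eqref{eq:headtail} has expectation at most $Ca\sum_{k\le m}k^{-1/2}\le C\sqrt a$.

Finally let $\tau>0$. By Markov's inequality, $\sum_{k:Z_k=0}\min\{\lambda_k,\tau\}^2\ge\rho^2/2$ except with probability $2a$. By~\eqref{eq:QZ}, the last term of~\eqref{eq:headtail} has expectation at most $2a+C(\E G+t+\tau)/\rho\le C\sqrt a$.
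\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\gamma>1/8$, apply Lemma~\ref{lem:hide} with $|\cX|=d$ and $\cH_{y,A}=\{\pm1\}^\cX$. Otherwise set $a=\min\{\gamma,\beta/(1-\beta)\}$. Then $a\le1/8$ and $\beta\ge a/(1+a)$. Moreover $2a>\gamma$, because $\beta>\gamma/(2+\gamma)$. Let $s=\lceil16/(2a-\gamma)^2\rceil$, and let $N\ge s/a$ be an integer.

For $i\in[N]$ and $k\in[s]$, independently draw a uniform sign $u_{ik}$ and a Bernoulli variable $v_{ik}$ of mean $2a$. For a label $b\in\{\pm1\}$, define vectors $\ell_i^b,r_i^b\in\{\pm1\}^s$ by
\[
\ell_{ik}^b=bu_{ik},
\qquad
r_{ik}^b=\begin{cases}1&\text{if }v_{ik}=1,\\ bu_{ik}&\text{otherwise.}\end{cases}
\]
For fixed $i$ and $b$ these have the law in Lemma~\ref{lem:noise}. Call $i$ \emph{good} if $\frac1s\sum_kr_{ik}^b\ge\gamma$ for both values of $b$. Since $\E r_{ik}^b=2a$, Chebyshev's inequality shows that $i$ is good with probability at least $7/8$. So with probability at least $3/4$, at least half the points are good.

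Intersections of two halfspaces in $\R^{2s}$ have VC dimension $O(s)$. By Lemma~\ref{lem:noise} and the VC inequality, with probability at least $1/2$, all probability vectors $\lambda$ and both labels $b$ satisfy
\begin{equation}\label{eq:fewfree}
\bigl|\{i:\ip\lambda{\ell_i^b}\le-\beta,\ \ip\lambda{r_i^b}\ge\beta\}\bigr|
\le C(\sqrt a\,N+\sqrt{sN})\le C\sqrt a\,N.
\end{equation}
Fix an outcome with both properties, and let $\cX$ be the set of good points.

For $y\in\{\pm1\}^\cX$, $k\in[s]$ and $B\subseteq\cX$, define
\[
h_{k,B}(i)=\begin{cases}y_i&\text{if $i\in B$ and $v_{ik}=1$,}\\ u_{ik}&\text{otherwise,}\end{cases}
\qquad
\cH_{y,A}=\{h_{k,B}:k\in[s],\ B\subseteq A\}.
\]
The first condition of Lemma~\ref{lem:hide} is immediate. The second holds because $\frac1s\sum_kh_{k,A}$ has margin $\frac1s\sum_kr_{ik}^{y_i}\ge\gamma$ at each $i\in A$.

Let $f\in\conv(\cH_{y,\cX})$, and let $\lambda_k$ be its total weight on hypotheses with first index $k$. Then $\ip\lambda{\ell_i^{y_i}}\le y_if(i)\le\ip\lambda{r_i^{y_i}}$ for every $i$. Lemma~\ref{lem:count} and~\eqref{eq:fewfree} give
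\[
\VC_\beta(\cH_{y,\cX})\le C(s+\sqrt a\,N)\le C_0\sqrt a\,N
\]
for a universal constant $C_0$. Choose $N=\lfloor d/(C_0\sqrt a)\rfloor$, which is at least $s/a$ once $d\ge Cs/\sqrt\gamma$. All the classes $\cH_{y,\cX}$ then have $d_\beta\le d$, while $|\cX|\ge N/2=\Omega(d/\sqrt\gamma)$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\section{Symmetric Base Classes}\label{sec:symmetric}

\subsection{Upper Bound}

\begin{restated}[Theorem~\ref{thm:compare} restated, symmetric classes]
If $\cH=-\cH$ and $0<\alpha\le\beta\le1$, then $d_\alpha\le C(\beta/\alpha)^4d_\beta\Lambda_\beta^2\log^2\Lambda_\beta$.
\end{restated}

We keep the notation of Section~\ref{sec:genupper}. Now $K=-K$, and we may assume $n\ge D$. Put $k=C_1D\log^2(en/D)$ for a large universal constant $C_1$. A set is \emph{$r$-separated} if its points are at pairwise $\ell_\infty$ distance at least $r$.

\begin{lemma}\label{lem:translate}
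There are finite sets $\cN\subseteq K$ and $\cM\subseteq2K$, and a map $\phi\colon2K\to\cM$, with the following properties.
\begin{enumerate}
\item $\|\phi(x)-x\|_\infty<6\beta$ for all $x\in2K$.
\item Every $\ell_\infty$ ball of radius $24\beta$ contains at most $e^k$ points of $\cM$.
\item If $X\in K$ takes finitely many values and $\xi$ is independent and uniform on $\cN$, then $\MI(X;\phi(X+\xi))\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cN$ be a maximal $12\beta$-separated subset of $K$ and $\cM$ a maximal $6\beta$-separated subset of $2K$. Let $\phi$ be a nearest point map. This gives the first property.

For the second, rescale by $1/2$ and consider a $3\beta$-separated subset of $K$ within distance $12\beta$ of some $v\in\R^n$. For each integer $j$ with $|j|\le12$, label a coordinate of $x\in K$ by $+$ if $x_i\ge v_i+(j+1)\beta$ and by $-$ if $x_i\le v_i+(j-1)\beta$. If $x$ and $x'$ realize opposite patterns on a set, then $(x-x')/2\in K$ realizes the first pattern with margin $\beta$. So each of these $25$ partial classes has VC dimension at most $D$. Map each point to its $25$ completions from Lemma~\ref{lem:dis}. Two of our separated points get opposite labels for some $i$ and $j$, so this map is injective on them. Its range has size at most $e^k$.

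The balls of radius $24\beta$ around $2\cN$ cover $2K$, so $|\cM|\le e^k|\cN|$. For fixed $x\in K$, the map $\xi\mapsto\phi(x+\xi)$ is injective on $\cN$. Hence $\MI(X;\phi(X+\xi))\le\log|\cM|-\log|\cN|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare} for symmetric classes]
This time let $X_j=X^{(2^j)}$, and let $m\ge0$ be least with $2^m\ge\beta^{-2}$. Let $\xi,\xi_1,\xi_2,\xi_3$ be uniform on $\cN$, independent of each other and of everything else. Define $\Phi_j=\E\ip\sigma{\phi(X_j+\xi)}$.

\emph{One doubling step.} Let $X,X'$ be independent copies of $X_j$ given $\sigma$, and set
\begin{gather*}
U_1=\phi(X+\xi_1),\qquad U_2=\phi(X'+\xi_2),\\
U_3=\phi\Bigl(\frac{X+X'}2+\xi_3\Bigr),\qquad
U_4=\phi\Bigl(\frac{\xi_1+\xi_2}2-\xi_3\Bigr).
\end{gather*}
Let $\Delta=(U_1+U_2)/2-U_3-U_4$. It would vanish if $\phi$ were the identity, so $\|\Delta\|_\infty\le18\beta$. Since $U_4$ is independent of $\sigma$, we have $\E\ip\sigma\Delta=\Phi_j-\Phi_{j+1}$.

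The vectors $U_1,U_2,U_3$ are independent given $(X,X')$. Data processing and Lemma~\ref{lem:translate} give $\MI(\sigma;U_1,U_2,U_3)\le\MI(X,X';U_1,U_2,U_3)\le3k$. Given these three vectors, $U_4$ lies in a known ball of radius $18\beta$, so it has at most $e^k$ values. Thus $\MI(\sigma;\Delta)\le4k$, and Lemma~\ref{lem:info} gives $|\Phi_j-\Phi_{j+1}|\le C\beta\sqrt{kn}$.

\emph{The first term.} Let $V=\phi(X_0+\xi)-X_0-\xi$, so $\|V\|_\infty\le6\beta$. The vector $X_0$ is a single hypothesis, and $\VC(\cH)\le D$. By the Sauer--Shelah lemma, $\MI(\sigma;V)\le\MI(\sigma;X_0)\le k$. Hence $|\Phi_0-\alpha n|\le C\beta\sqrt{kn}$.

\emph{The last term.} Let $V=\phi(X_m+\xi)-\xi$. Then $\E\ip\sigma V=\Phi_m$, and $\E\|V\|_2^2\le C\beta^2n$ by~\eqref{eq:avg}. Given $\xi$ and $q(X_m)$, the point $\phi(X_m+\xi)$ lies in a known ball of radius $9\beta$. By Lemma~\ref{lem:round},
\[
\MI(\sigma;V)\le\Ent(V\mid\xi)\le\Ent(q(X_m))+k\le C\Lambda\sqrt{Dn}+k.
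\]
So $|\Phi_m|\le C\beta\sqrt{kn}+C\beta\sqrt\Lambda\,n^{3/4}D^{1/4}$.

Add these estimates, use $m=O(\Lambda)$, and put $t=n/D$. We obtain
\[
\frac\alpha\beta\le\frac{C\Lambda\log(et)}{\sqrt t}+\frac{C\sqrt\Lambda}{t^{1/4}}.
\]
One of the two terms is at least $\alpha/(2\beta)$. So either $t\le C(\beta\Lambda/\alpha)^2\log^2(\beta\Lambda/\alpha)$ or $t\le C(\beta/\alpha)^4\Lambda^2$. Since $\Lambda>2$, both imply the claim.
\end{proof}

\subsection{Lower Bound}

\begin{restated}[Theorem~\ref{thm:symlower} restated]
Let $\eta\in(0,1]$, $\gamma\le\gamma_0(\eta)$, $\beta=(1+\eta)\gamma/2$, $\eps,\delta\le1/100$ and $d\ge d_0(\eta,\gamma)$. Black-box boosting over the symmetric classes with $d_\beta\le d$ needs $\Omega((\eta^2d\log(1/\gamma)+\log(1/\delta))/\eps)$ examples.
\end{restated}

\begin{proof}[Proof of Theorem~\ref{thm:symlower}]
Let $L=\lfloor\frac18\log_2(1/\gamma)\rfloor$ and $p=4^L$, so that $p^2\le\gamma^{-1/2}$. Choose $\gamma_0$ so that $L\ge1$ and $2\sqrt\gamma\le\eta/4$. Put $\gamma_1=(1+\eta/4)\gamma$ and $\gamma_2=(1+\eta/2)\gamma$. We take an integer $s$ large in terms of $\eta,\gamma$, and then an integer $N$ large in terms of $s,\eta,\gamma$.

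\textbf{The points.}
For each level $l\in[L]$ take $N$ disjoint copies of the affine plane $\mathbb F_p^2$. In a plane of level $l$, fix $2^l$ directions. From now on a \emph{line} is a line in one of the fixed directions. Let $U$ be the span of the indicators $\one_\ell$ of all lines in all planes. It contains every function that is constant on each plane, and $\dim U\le NL2^Lp\le Np^2$. For a point $i$ of level $l$, put $M_i=2^l$ and
\begin{equation}\label{eq:star}
z_i=\sum_{\ell\ni i}\one_\ell-M_i\one_{\{i\}}.
\end{equation}
Distinct lines through $i$ meet only at $i$, so $z_i$ takes values in $\{0,1\}$.

Independently for each plane $\Pi$ and each $k\in[s]$, draw a uniform sign $\xi_{\Pi,k}$ and, independently of it, let $k$ \emph{mark} at most one point of $\Pi$. At level $l$, each point is marked with probability $\pi_l=\gamma_2/2^l$. This is possible because $p^2\gamma_2\le1$. Let $\hat\pi_i$ be the fraction of indices $k$ that mark $i$, and call $i$ \emph{good} if $M_i\hat\pi_i\ge\gamma_1$. For large $s$, each point is good with probability at least $7/8$. So with probability at least $3/4$, at least half the points are good.

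\textbf{A uniform estimate.}
Let $\lambda\in\R^{[s]\times\{\pm1\}}$ be nonnegative with sum at most one. For a point $i\in\Pi$ and a label $b$, define
\[
w_i^b(\lambda)=M_i\sum_{k\text{ marks }i}\lambda_{k,\,b\xi_{\Pi,k}}.
\]
This is a sum of independent nonnegative terms, and its mean is at most $\gamma_2/2=\beta-\eta\gamma/4$.

Let $i$ have level $l$, and put $\mu_k=\lambda_{k,1}+\lambda_{k,-1}$. Each $k$ with $\mu_k>\pi_l$ marks $i$ with probability $\pi_l$. The remaining terms have total variance at most $\gamma_2^2\sum_{\mu_k\le\pi_l}\mu_k^2/\pi_l$. A union bound for the former and Chebyshev's inequality for the latter give
\[
\Prb[w_i^b(\lambda)\ge\beta]\le\frac{36}{\eta^2}\sum_{k:\,\mu_k>0}\mu_k\min\Bigl\{\frac{\mu_k}{\pi_l},\frac{\pi_l}{\mu_k}\Bigr\}.
\]
The $\pi_l$ form a geometric sequence, so for each $k$ the minima sum to at most $4$ over all levels. The probabilities therefore sum to at most $144/\eta^2$ over the $L$ levels.

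Fix a level, a position in the plane and a label. The corresponding $N$ linear forms $w_i^b$ are i.i.d. Apply the VC inequality for halfspaces in $\R^{2s}$ to each of these $2Lp^2$ families. For large $N$, with probability at least $1/2$, all frequencies are within $1/L$ of their probabilities. In that case, for all $\lambda$ as above and both labels $b$,
\begin{equation}\label{eq:symfree}
|\{i:w_i^b(\lambda)\ge\beta\}|\le Np^2(144/\eta^2+1).
\end{equation}
Fix an outcome that satisfies~\eqref{eq:symfree} and in which at least half the points are good. Let $\cX$ be the set of good points. We define hypotheses on all points and then restrict them to $\cX$.

\textbf{The classes.}
Let $\cH_0\subseteq U$ consist of all functions whose restriction to each plane is $\pm1$ or $\pm(2\cdot\one_\ell-1)$ for a line $\ell$ of that plane. Fix $y\in\{\pm1\}^\cX$. For $k\in[s]$, $b\in\{\pm1\}$ and $B\subseteq\cX$, define $h_{k,b,B}$ on the plane $\Pi$ by
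\[
h_{k,b,B}=\begin{cases}
y_i(1-2z_i)&\text{if $k$ marks a point $i\in B\cap\Pi$ with $y_i=b\xi_{\Pi,k}$,}\\
b\xi_{\Pi,k}&\text{otherwise.}
\end{cases}
\]
Let $\cH_{y,A}$ consist of $\cH_0$ and all $\pm h_{k,b,B}$ with $B\subseteq A$. These classes are symmetric and satisfy the first condition of Lemma~\ref{lem:hide}.

\textbf{Realizability.}
The average of $h_{k,b,B}$ over $k$ and $b$ is $-\sum_{i\in B}\hat\pi_iy_iz_i$. Choose $B$ by keeping each $i\in A$ with probability $\gamma_1/(M_i\hat\pi_i)\le1$, and average over $B$ as well. By~\eqref{eq:star}, $\conv(\cH_{y,A})$ contains
\[
f=\gamma_1\sum_{i\in A}y_i\one_{\{i\}}-g,
\qquad\text{where}\quad
g=\gamma_1\sum_{i\in A}\frac{y_i}{M_i}\sum_{\ell\ni i}\one_\ell.
\]
On each plane, $g$ is a combination of line indicators whose coefficients have total absolute value at most $\nu=\gamma_1p^2\le\eta/4$. The set $\conv(\cH_0)$ is a product over the planes, and each factor contains $\pm\one_\ell$ for all lines of its plane. Hence $g/\nu\in\conv(\cH_0)$. So $(f+g)/(1+\nu)$ lies in $\conv(\cH_{y,A})$ and has margin $\gamma_1/(1+\nu)\ge\gamma$ on $A$. This is the second condition of Lemma~\ref{lem:hide}.

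\textbf{The dimension.}
By~\eqref{eq:star}, $h_{k,b,B}$ equals an element of $U$ plus $\sum_i2M_iy_i\one_{\{i\}}$. Here the sum runs over the points $i\in B$ that are marked by $k$ and satisfy $b=y_i\xi_{\Pi,k}$ in their plane $\Pi$. Let $f\in\conv(\cH_{y,\cX})$, and let $\lambda^\pm_{k,b}$ be its total weight on the hypotheses $\pm h_{k,b,B}$, summed over $B$. Then for some $u\in U$ and all $i\in\cX$,
\[
y_iu_i-2w_i^{y_i}(\lambda^-)\le y_if(i)\le y_iu_i+2w_i^{y_i}(\lambda^+).
\]
Apply Lemma~\ref{lem:count} with $\omega=(u,\lambda^+,\lambda^-)$, which has dimension at most $Np^2+4s\le2Np^2$. A free point satisfies $w_i^{y_i}(\lambda^++\lambda^-)\ge\beta$. So~\eqref{eq:symfree} gives $\VC_\beta(\cH_{y,\cX})\le C_0Np^2/\eta^2$ for a universal constant $C_0$.

Take $N=\lfloor\eta^2d/(C_0p^2)\rfloor$, which is large enough when $d\ge d_0(\eta,\gamma)$. Then $d_\beta\le d$ and $|\cX|\ge NLp^2/2=\Omega(\eta^2d\log(1/\gamma))$. Lemma~\ref{lem:hide} finishes the proof.
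\end{proof}

\section{Weak-to-Strong Learning}\label{sec:learning}

In Theorem~\ref{thm:main} we have $\gamma/9\le\theta/(2+\theta)\le\gamma$. By Theorem~\ref{thm:compare}, $d_{\theta/(2+\theta)}$ is therefore at most a constant times each of the other two values of $D$. It remains to prove the following.

\begin{restated}[Theorem~\ref{thm:main} restated, first bound]
Let $D=d_{\theta/(2+\theta)}$. With probability at least $1-\delta$, Algorithm~\ref{alg} has error $O((D+\log(1/\delta))/n)$.
\end{restated}

As in~\cite{LR,CLZ}, we first prove a guarantee for constant error.

\begin{lemma}\label{lem:constant}
Draw $m\ge0$ i.i.d.\ examples from any distribution. The probability that some $f\in\conv(\cH)$ has margin at least $\theta$ on all of them, and yet satisfies $\Prb[yf(x)\le0]>1/16$, is at most $\exp(CD-cm)$.
\end{lemma}
\begin{proof}
On a sequence of examples, give $f$ the partial labeling that is $+$ where $yf(x)\ge\theta$ and $-$ where $yf(x)\le0$. We claim that this partial class has VC dimension at most $2D$. Let $A$ be shattered. Some $f$ has nonpositive margins on all of $A$, so some $h\in\cH$ misclassifies a set $A'$ containing at least half of $A$. For $f\in\conv(\cH)$, put
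\[
\tilde f=\frac{2f+\theta h}{2+\theta}\in\conv(\cH).
\]
On $A'$, the margin of $\tilde f$ is at least $\theta/(2+\theta)$ where $f$ is labeled $+$, and at most $-\theta/(2+\theta)$ where $f$ is labeled $-$. So the inputs in $A'$ are distinct and $\theta/(2+\theta)$-interpolated. This proves the claim.

Since $D\ge1$, we may assume that $m$ exceeds a large constant. Draw a second sample of size $m$. If a bad $f$ exists, then with probability at least $1/2$ it has nonpositive margin on at least $m/32$ of the new examples. Pair the two samples, condition on the unordered pairs, and fix a disambiguation of size $\exp(C\sqrt{Dm})$ on the $2m$ examples. Under independent random swaps within the pairs, a fixed element of the disambiguation is $+$ on the whole first sample and $-$ on at least $m/32$ examples of the second with probability at most $2^{-m/32}$. So the probability in the lemma is at most $2\exp(C\sqrt{Dm})2^{-m/32}\le\exp(CD-cm)$.
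\end{proof}

That bagging turns such a guarantee into the optimal rate is due to Larsen~\cite{Larsen}, building on the recursion of Hanneke~\cite{Hanneke}. To be self-contained, we give a short proof that runs this recursion on moments.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=D+\log(1/\delta)$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $I$ be uniform on $[n]^n$; it lists the indices of one subsample. For $z=(x,y)$, let $e_I(z)$ be the probability, over the internal randomness of the boosting step, that the function $f$ trained on this subsample has $yf(x)\le0$.

For $k\in[n]$, let $\cG_k$ record the positions and values of the entries of $I$ that exceed $k$. Define
\[
g_k(z)=\E[e_I(z)\mid S,\cG_k],\qquad
w_k=\max\{g_k-\tfrac14,0\},\qquad
Z_k=\E_{z\sim\cD}\,w_k(z).
\]
We show that for $2\le l\le n$ and $k=\lfloor l/2\rfloor$,
\begin{equation}\label{eq:recursion}
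\|Z_l\|_p\le\tfrac14\|Z_k\|_p+Cp/l.
\end{equation}

Let $I'$ be an independent copy of $I$ given $(S,\cG_l)$. We have $w_l\le4w_lg_l$, and $w_l\le\E[w_k\mid S,\cG_l]$ by Jensen's inequality. Also $g_l=\E[e_{I'}\mid S,\cG_l]$. By conditional independence, $Z_l\le4\,\E[Y\mid S,\cG_l]$, where $Y=\E_z[w_k(z)e_{I'}(z)]$. Hence $\|Z_l\|_p\le4\|Y\|_p$.

Let $F$ be the set of indices in $(k,l]$ that occur in $I'$ but not in $I$. We claim that $|F|\ge l/72$ except with probability $Ce^{-cl}$. By Chernoff's bound, the number $N$ of entries of $I$ in $[l]$ lies in $[l/2,2l]$ except with probability $2e^{-l/8}$. Given $\cG_l$, the $2N$ unrevealed entries of $I$ and $I'$ are independent and uniform on $[l]$. For $N$ in this range, $u=(1-1/l)^N$ lies in $[1/16,e^{-1/2}]$. So the conditional mean of $|F|$ is $(l-k)u(1-u)\ge l/36$. Changing one entry changes $|F|$ by at most one, and McDiarmid's inequality proves the claim.

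Condition on $I$, $I'$ and the examples with indices outside $F$. This fixes $w_k$, which depends only on examples whose index is at most $k$ or occurs in $I$. If $Z_k=0$, then $Y=0$. Otherwise, keep each example $z$ indexed by $F$ independently with probability $w_k(z)$. The number $m$ of kept examples is binomial with parameters $|F|$ and $Z_k$. Given $m$, they are i.i.d.\ from the distribution with density $w_k/Z_k$ with respect to $\cD$. Every function trained on $I'$ has margin at least $\theta$ on them. By Lemma~\ref{lem:constant}, the event $E=\{Y>Z_k/16\}$ has conditional probability at most
\[
\E_m\exp(CD-cm)\le\exp(CD-c|F|Z_k),
\]
after decreasing $c$. Since $p\ge D\ge1$,
\[
\E[Z_k^p\one_E]\le Ce^{-cl}+e^{CD}\sup_{t\ge0}t^pe^{-clt}\le(Cp/l)^p.
\]
As $Y\le Z_k/16+Z_k\one_E$, this proves~\eqref{eq:recursion}.

Since $Z_1\le1$ and $\lfloor l/2\rfloor\ge l/3$, induction gives $\|Z_n\|_p\le Cp/n$. By Markov's inequality, $Z_n\le Cp/n$ except with probability $e^{-p}\le\delta/2$. In that case the set $\{z:g_n(z)\ge1/3\}$ has mass at most $12Z_n\le Cp/n$.

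Finally condition on $S$. The functions $f_1,\dots,f_T$ are independent, and each has nonpositive margin at $z$ with probability $g_n(z)$. If $g_n(z)<1/3$, Hoeffding's inequality shows that the majority errs at $z$ with probability at most $e^{-T/18}\le\delta/(2n)$. By Markov's inequality, such errors have total mass at most $1/n$, except with probability $\delta/2$. The error of the output is therefore $O(p/n)$ with probability at least $1-\delta$.
\end{proof}

\end{document}
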